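\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bE}{{\bf E}}
\newcommand{\bG}{{\bf G}}\newcommand{\bPi}{{\bf \Pi}}
\newcommand{\ba}{{\bf a}}\newcommand{\bb}{{\bf b}}\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}\newcommand{\bh}{{\bf h}}\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}\newcommand{\br}{{\bf r}}\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}\newcommand{\bv}{{\bf v}}\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}\newcommand{\by}{{\bf y}}\newcommand{\bz}{{\bf z}}
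\newcommand{\ty}{\tilde{\bf y}}\newcommand{\one}{{\bf 1}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Oracle-order Greedy Recovery from Gaussian Measurements\\ under Convex Perturbation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A practical sensing system deviates from its nominal description, and the form of the deviation is often known. This paper asks how much it then helps to know the support of a sparse signal. The perturbation of the measurements is confined to a known compact convex set of any shape, which changes with the signal at a rate of at most $\varepsilon$. For an additive matrix perturbation, $\varepsilon$ is a bound on its restricted spectral norm. The available $M\times N$ matrix is Gaussian and independent of these sets. Let $m<M$ be a large constant multiple of $K\log(eN/K)+\varepsilon^2M$, and consider an oracle that knows the support but loses $m$ random dimensions of the data. For each fixed $K$-sparse signal, with high probability, a variant of compressive sampling matching pursuit (CoSaMP) reaches at a linear rate an error within an absolute constant of the ambiguity left to this oracle. This holds for adversarial perturbations when the sets are symmetric, and for each individual perturbation that does not depend on the matrix. No decoder can lower the order of the second term of $m$, or of the first when $N/K$ is large. For independent additive noise with a known log-concave law, the pursuit attains the minimax accuracy of a regression with $m$ unknowns, up to a constant factor and an added failure probability of at most $M/m^2+4e^{-cm}$.

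\textbf{Keywords:} Compressive sensing, general perturbations, convex uncertainty, greedy pursuits, oracle recovery, optimal recovery, random sections of convex sets.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) \cite{CandesTao,Donoho} reconstructs a vector $\bs\in\R^N$ with at most $K$ significant entries from $M\le N$ linear measurements. In an actual device the observed vector is
\begin{align}\label{model0}
\ty=(\bA+\bE)\bs+\be,
\end{align}
where $\bA$ is the matrix available to the decoder, $\bE$ is the unknown error in that matrix, and $\be$ is measurement noise. The usual standard of accuracy is an oracle that has been told the support of $\bs$. A basic question is how closely an algorithm without this information can follow the oracle.

\subsection{Overview of Sparse Recovery Algorithms}

Convex relaxation looks for a vector of small $\ell_1$ norm that fits the data \cite{CandesTao}. Greedy pursuits with replacement instead maintain a candidate support and revise it in every iteration. The best known are CoSaMP \cite{CoSaMP}, subspace pursuit \cite{SP}, and iterative hard thresholding \cite{IHT}. Under the restricted isometry property (RIP), their error is bounded by a multiple of the Euclidean norm of the noise.

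Both families have been adapted to other kinds of data error. For quantized data, Dai and Milenkovic \cite{DaiQuant} run subspace pursuit with the distance to the quantization cell in place of the residual norm. Rencker et al.\ \cite{Rencker} use the distance to a convex set as a common cost for clipping and quantization. Bahmani, Raj, and Boufounos \cite{GraSP} extend CoSaMP to costs that are well conditioned on sparse vectors. The algorithm studied here is built from these ideas.

\subsection{Overview of Perturbation Analysis}

Herman and Strohmer \cite{Herman} proved that $\ell_1$ minimization is stable under (\ref{model0}). Chen and Gu \cite{ChenGu} gave a unified bound for the three greedy pursuits, linear in the norms of both perturbations. They also constructed a signal and perturbations for which least squares on the true support has an error of the same order, and called this oracle-order performance.

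Such a comparison concerns one unfavorable instance, and it describes perturbations only by their Euclidean size. With more information the oracle can be far more accurate. If $\bE$ belongs to a known linear family with few parameters and $\be={\bf 0}$, the oracle can be exact. If the entries of $\be$ are independent and uniformly distributed, it can improve on least squares by a factor that grows with $M$ \cite{Powell}. Structured models have therefore been treated one at a time, each with its own decoder and analysis \cite{Rosenbaum,Zhu,Yang,Jacques}.

\subsection{Our Work}

We compare a greedy pursuit with the oracle for all convex perturbation models at once, and separately at each signal. The matrix $\bA$ is Gaussian. The model is known, does not depend on $\bA$, and has sensitivity $\varepsilon$ in the sense of Definition~\ref{def:model}. Let $m$ be a large constant multiple of
\begin{align}\label{price}
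K\log(eN/K)+\varepsilon^2M,
\end{align}
and suppose $m<M$, which requires $\varepsilon$ to be small. Our main conclusion is that \emph{knowledge of the support is worth at most $m$ measurements, whatever the shape of the model}. Specifically, the oracle knows the support and may use any estimator, but a random $m$-dimensional subspace is projected out of its data.

For symmetric models and adversarial perturbations, the error of the pursuit is within an absolute constant of the distance between two signals that this oracle cannot tell apart (Theorem~\ref{thm:adv}). For a perturbation that does not depend on $\bA$, the same is true for the very data that were observed (Theorem~\ref{thm:fixed}). Both statements hold with high probability. Neither term of (\ref{price}) can be lowered in order by any decoder, provided $N/K$ is large in the case of the first (Theorem~\ref{thm:nec}). For log-concave additive noise we compare with the best estimator of $m$ unknowns (Theorem~\ref{thm:rand}). That comparison is informative for all uniform laws on convex bodies, and for all log-concave laws when $m^2\gg M$.

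The proofs rest on one function, the mean distance from a Gaussian vector to a dilate of the perturbation set. At scales where it is large, the cost minimized by the pursuit has nearly spherical level sets on sparse vectors, and the iteration contracts. At scales where it is small, the oracle is confused.

Section~2 introduces the models, the algorithm, and a deterministic guarantee. Section~3 derives error bounds for Gaussian matrices, and Section~4 compares them with oracle recovery. Section~5 works out examples, Section~6 discusses related works, and Section~7 concludes. The pseudo code and the deterministic proof are in the Appendix.

\section{Preliminary}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Sigma_K$ is the set of $K$-sparse vectors, and $\bs_K$ is a best $K$-term approximation of $\bs$. For an index set $S$, the vector $\bs_S$ agrees with $\bs$ on $S$ and vanishes elsewhere. The $j$-th coordinate vector is $\one_j$, and $\ba_j=\bA\one_j$. We write $P_V$ for Euclidean projection onto a closed convex set $V$, and $d_H$ for Hausdorff distance.

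\subsection{Convex Perturbation Models}

\begin{definition}\label{def:model}
A perturbation model assigns to each $\bz\in\R^N$ a nonempty compact convex set $U(\bz)\subset\R^M$. The possible observations of $\bs$ are
\begin{align*}
\ty=\bA\bs+\bw,\qquad \bw\in U(\bs).
\end{align*}
The model is symmetric if $U(\bz)=-U(\bz)$ for all $\bz$. It has sensitivity $\varepsilon$ on a set $\mathcal Z$ if $d_H(U(\bz),U(\bz'))\le\varepsilon\|\bz-\bz'\|$ for all $\bz,\bz'\in\mathcal Z$.
\end{definition}

Any nonempty compact convex set $\mathcal U$ of pairs $(\bE,\be)$ in (\ref{model0}) gives the model
\begin{align*}
U(\bz)=\{\bE\bz+\be:(\bE,\be)\in\mathcal U\}.
\end{align*}
It has sensitivity $\varepsilon$ on $\Sigma_K$ if $\|\bE\|_2^{(2K)}\le\varepsilon$ throughout $\mathcal U$. Here $\|\bE\|_2^{(2K)}$ is the largest spectral norm of a submatrix with $2K$ columns. The size of $\be$ is not restricted.

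\subsection{Restricted Sphericity Property}

The following property takes the place of the RIP. Put $\mathcal H(\bs)=\R\bs+\Sigma_{4K}$.

\begin{definition}\label{def:rsp}
Let $W\subset\R^M$ be compact and convex, $\rho\ge0$, and $\gamma>0$. The matrix $\bA$ has the restricted sphericity property ${\rm RSP}(\rho,\gamma)$ at $\bs$ relative to $W$ if
\begin{align*}
\dist(\bA\bh,W)\ge\dist(\bA\bh',W)+\gamma\|\bh\|
\end{align*}
whenever $\bh,\bh'\in\mathcal H(\bs)$, $\|\bh\|>\rho$, and $\|\bh'\|\le0.99\|\bh\|$.
\end{definition}

For $W=\{{\bf 0}\}$ and $\bs\in\Sigma_K$, this follows from the RIP of order $5K$ with a small constant. In general it allows $\dist(\bA\bh,W)/\|\bh\|$ to vary greatly with the length of $\bh$.

\subsection{A Greedy Pursuit with Replacement}

The algorithm takes $\bA$, $\ty$, $K$, the model, and an inflation factor $\lambda\ge1$. It starts from $\bs^{[0]}={\bf 0}$. In iteration $l$ it sets $V=\lambda U(\bs^{[l-1]})$ and performs a CoSaMP step with two changes. First, the residual $\br$ is replaced by $\br-P_V\br$ when $2K$ new indices are selected. Second, least squares on the merged support is replaced by minimization of $\dist(\ty-\bA\bz,V)$. Table~\ref{code} in Appendix~A lists the steps.

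\begin{theorem}\label{thm:det}
Let $\ty=\bA\bs+\bw$, and let the model have sensitivity $\varepsilon$ on $\Sigma_K\cup\{\bs\}$. Suppose that $\bA$ has ${\rm RSP}(\rho,\gamma)$ at $\bs$ relative to $\lambda U(\bs)-\bw$, with $\gamma\ge20\lambda\varepsilon$. Then for all $l\ge0$,
\begin{align*}
\|\bs-\bs^{[l]}\|\le2^{-l}\|\bs\|+4\rho+9\|\bs-\bs_K\|.
\end{align*}
\end{theorem}

The proof is given in Appendix~B. Neither the rate nor the coefficients depend on $\gamma$, which may be very small.

\section{Recovery Performance of the Greedy Pursuit}

\subsection{Notations and Assumptions}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant. We assume the following.
\begin{itemize}
\item[(A1)] $M\le N$, and $\bA$ has independent $\mathcal N(0,1/M)$ entries.
\item[(A2)] The model, the signal $\bs\in\R^N$, and an index $j$ are fixed and do not depend on $\bA$. The model has sensitivity $\varepsilon$ on $\Sigma_K\cup(\bs+\R\one_j)$.
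\item[(A3)] $1\le K\le M$, and $m$ is an integer with $C_0\big(K\log(eN/K)+\varepsilon^2M\big)\le m<M$.
\end{itemize}
The index $j$ is used only in Section~4. If $\bs\in\Sigma_K$ and $j\in\supp\bs$, the set in (A2) is just $\Sigma_K$. Define
\begin{align}\label{theta}
\theta=\frac1{20}\sqrt{\frac mM},\qquad\text{so that, by (A3),}\qquad\frac{\theta}{400}\ge20\cdot199\,\varepsilon .
\end{align}

Let $\bg\sim\mathcal N({\bf 0},{\bf I}_M/M)$, and let $W$ be a compact convex set containing ${\bf 0}$. Its profile and its \emph{critical radius} are
\begin{align*}
f_W(t)=\EE\dist(\bg,W/t),\qquad \rho(W)=\sup\{t>0:f_W(t)\le\theta\},
\end{align*}
with $\sup\emptyset=0$. The sets $W/t$ shrink as $t$ grows. Hence $f_W$ is nondecreasing, and it tends to $\EE\|\bg\|\in[1/\sqrt2,1]$. In particular $\rho(W)$ is finite.

We use the following standard facts.

\begin{lemma}\label{lem:gauss}
Let all random vectors and matrices below have independent $\mathcal N(0,1/M)$ entries.
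\begin{itemize}
\item[(i)] \cite{FR} If $F$ is $L$-Lipschitz in the Euclidean norm of these entries, then each of the events $F-\EE F>x$ and $F-\EE F<-x$ has probability at most $\exp(-Mx^2/(2L^2))$ for $x>0$. Also $\EE\|\bxi\|\ge k/\sqrt{(k+1)M}$ for $\bxi\in\R^k$.
\item[(ii)] (Gordon's inequality \cite{Gordon}, in expectation) For $\bG\in\R^{M\times k}$, $\bg'\in\R^M$, $\bxi\in\R^k$, and a continuous function $\chi$ on the unit sphere of $\R^M$,
\begin{align*}
\EE\min_{\|\bv\|=1}\big(\|\bG^{\rm T}\bv\|+\chi(\bv)\big)\ge\EE\|\bxi\|+\EE\min_{\|\bv\|=1}\big(\langle\bg',\bv\rangle+\chi(\bv)\big).
\end{align*}
\end{itemize}
\end{lemma}

We also use that any subset of the unit ball of $\R^k$ has a $\beta$-net with at most $(1+2/\beta)^k$ points \cite{FR}.

\subsection{Error Bounds of the Greedy Pursuit}

To shorten the statements, write
\begin{align*}
T_l(\bs)=2^{-l}\|\bs\|+9\|\bs-\bs_K\|.
\end{align*}
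For a $K$-sparse signal this term tends to zero geometrically.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). Each of the following statements holds with probability at least $1-e^{-cm}$.
\begin{itemize}
\item[(a)] If the model is symmetric and $\lambda=199$, then for all $\bw\in U(\bs)$ simultaneously and all $l$,
\begin{align*}
\|\bs-\bs^{[l]}\|\le T_l(\bs)+800\,\rho\big(U(\bs)\big).
\end{align*}
\item[(b)] If $\bw\in U(\bs)$ is fixed independently of $\bA$ and $\lambda=1$, then for all $l$,
\begin{align*}
\|\bs-\bs^{[l]}\|\le T_l(\bs)+4\,\rho\big(U(\bs)-\bw\big).
\end{align*}
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first step shows that the distance from $\bA\bh$ to a fixed convex set depends almost only on $\|\bh\|$, at all scales together.

\begin{lemma}\label{lem:dev}
Assume (A1) and (A3). Fix $\bs$ and a compact convex set $W\ni{\bf 0}$, and put $\delta=\theta/400$. With probability at least $1-e^{-cm}$, every nonzero $\bh\in\R\bs+\Sigma_{5K}$ satisfies
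\begin{align*}
\big|\dist(\bA\bh,W)-\|\bh\|f_W(\|\bh\|)\big|\le\delta\|\bh\|.
\end{align*}
\end{lemma}

\begin{proof}
Put $\beta=\delta/4$ and $D_t(\bx)=\dist(\bx,W/t)$. This function is $1$-Lipschitz in $\bx$, and continuous and nondecreasing in $t$. Extend it to $t=0$ and $t=\infty$ by taking limits. These properties persist, and $D_\infty(\bx)=\|\bx\|$. Thus $f_W$ extends to a continuous nondecreasing map from $[0,\infty]$ to $[0,1]$. Choose $0=t_0<\dots<t_n=\infty$ with $n\le1/\beta+1$, such that $f_W$ increases by at most $\beta$ between consecutive points.

The set $\R\bs+\Sigma_{5K}$ is a union of $\binom N{5K}$ subspaces of dimension at most $5K+1$. Take a $\beta$-net of the unit sphere of each. For a fixed unit vector $\bu$, the vector $\bA\bu$ has the law of $\bg$. By Lemma~\ref{lem:gauss}(i),
\begin{align}\label{net}
|D_{t_i}(\bA\bu)-f_W(t_i)|\le\beta
\end{align}
holds for all $i$ and all net points $\bu$, except with probability
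\begin{align*}
2(1/\beta+2)\binom N{5K}(3/\beta)^{5K+1}e^{-M\beta^2/2}.
\end{align*}
Here $M\beta^2$ is a constant multiple of $m$, and $1/\beta\le C\sqrt{N/K}$. The factor in front of the exponential is therefore at most $\exp(CK\log(eN/K))$. By (A3) the failure probability is at most $e^{-cm}$.

The case $t_n=\infty$ of (\ref{net}) shows that $\bA$ has norm at most $(1+\beta)/(1-\beta)\le2$ on each subspace. Hence (\ref{net}) holds with $3\beta$ for every unit vector in these subspaces. By monotonicity it holds with $4\beta=\delta$ for every $t$. Finally, $\dist(\bA\bh,W)=tD_t(\bA\bh/t)$ for $t=\|\bh\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bh,\bh'\in\mathcal H(\bs)$, $t=\|\bh\|$, and $\|\bh'\|\le0.99t$.

For (b), apply Lemma~\ref{lem:dev} to $W=U(\bs)-\bw$. If $t>\rho(W)$, then $f_W(t)>\theta$. Since $f_W$ is nondecreasing,
\begin{align*}
\dist(\bA\bh,W)-\dist(\bA\bh',W)\ge\big(0.01f_W(t)-2\delta\big)t\ge\theta t/200.
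\end{align*}
So ${\rm RSP}(\rho(W),\theta/200)$ holds, and Theorem~\ref{thm:det} applies by (\ref{theta}).

For (a), apply Lemma~\ref{lem:dev} to $U=U(\bs)$. Symmetry and convexity give
\begin{align*}
198\,U\subset199\,U-\bw\subset200\,U\qquad\text{for every }\bw\in U.
\end{align*}
Write $W=199U-\bw$. Use $\dist(\bA\bh,\mu U)=\mu\dist(\bA\bh/\mu,U)$ and $0.99/198=1/200$ to obtain
\begin{align}
\dist(\bA\bh,W)&\ge\dist(\bA\bh,200U)\ge t f_U(t/200)-\delta t,\label{sand1}\\
\dist(\bA\bh',W)&\le\dist(\bA\bh',198U)\le0.99\,t f_U(t/200)+\delta t.\label{sand2}
\end{align}
For $t>200\rho(U)$ the difference is at least $\theta t/200$. Thus, on a single event, ${\rm RSP}(200\rho(U),\theta/200)$ holds for all $\bw\in U$. Theorem~\ref{thm:det} completes the proof.
\end{proof}

\subsection{Discussion}

{\bf Remark 1} The number $Mf_W(t)^2$ acts as the number of measurement directions that remain usable at accuracy $t$. The pursuit keeps contracting as long as this number exceeds $m/400$, even if that is a tiny fraction of $M$. It does not need to know $m$ or the critical radius.

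{\bf Remark 2} The assumption (A1) concerns the matrix available to the decoder, as does the RIP assumption of \cite{ChenGu}. Part (a) allows $\bE$ and $\be$ to be chosen after $\bA$ is seen. It therefore applies whether the discrepancy is attributed to the hardware or to the modeling. Part (b) needs a perturbation that is independent of the available matrix.

{\bf Remark 3} The constants have not been optimized, and the value of $C_0$ produced by the proof is very large. Their significance is that they are the same for every model, signal, and dimension.

\section{Comparison with Oracle Recovery}

\subsection{Error of Oracle Recovery}

Let $\bPi$ be the orthogonal projection onto a uniformly random subspace of $\R^M$ of dimension $M-m$, independent of $\bA$. The oracle is given $\bA$, $\bPi$, the model, and $\bPi\ty$. It is also given \emph{every entry of $\bs$ except the $j$-th}. For $j\in\supp\bs$, an ambiguity in this entry is also an ambiguity for an oracle that is told only the support.

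For a symmetric model, define
\begin{align*}
R_j(\bs)=\max\{t\ge0:\ t\,\bPi\ba_j\in\bPi U(\bs)\}.
\end{align*}
There is an admissible perturbation of $\bs$ that gives the oracle the same data as the unperturbed signal $\bs+R_j(\bs)\one_j$. Hence every oracle estimator errs by at least $R_j(\bs)/2$ on one of these two inputs. If it is exact on unperturbed data, as least squares is, then its worst-case error at $\bs$ itself is at least $R_j(\bs)$. This is the two-point argument of optimal recovery \cite{Micchelli}.

For any model and a particular observation $\ty=\bA\bs+\bw$, define
\begin{align*}
r_j(\bs,\bw)=\sup\big\{\|\bz-\bs\|:\ \bz\in\bs+\R\one_j,\ \ \bPi(\ty-\bA\bz)\in\bPi U(\bz)\big\}.
\end{align*}
This measures how far from $\bs$ a signal can be and still explain everything the oracle has seen.

The next lemma connects these quantities to the critical radius.

\begin{lemma}\label{lem:oracle}
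Let $W\ni{\bf 0}$ be compact and convex, and let $0<t\le\rho(W)/2$. Let $\bg\in\R^M$ and $\bG\in\R^{M\times k}$, with $k\ge m-1\ge1$, have independent $\mathcal N(0,1/M)$ entries. Put $c_1=1/2176$. With probability at least $1-e^{-c_1m}$, the following holds. For every compact convex $W'$ with
\begin{align}\label{close}
d_H(W',W)\le\frac t{32}\sqrt{\frac mM},
\end{align}
there is $\bx\in\R^k$ with $\|\bx\|\le t/4$ and $t\bg+\bG\bx\in W'$.
\end{lemma}

\begin{proof}
Let $\psi_W(\bv)=\max_{\bw\in W}\langle\bv,\bw\rangle$, and put
\begin{align*}
Z=\min_{\|\bv\|=1}\Big(\frac t4\|\bG^{\rm T}\bv\|+\psi_W(\bv)-t\langle\bv,\bg\rangle\Big)
=\min_{\|\bv\|=1}\max_{\|\bx\|\le t/4}\big(\psi_W(\bv)-\langle\bv,t\bg+\bG\bx\rangle\big).
\end{align*}
Set $t'=t\sqrt{17}/4$, so that $t'<\rho(W)$. Apply Lemma~\ref{lem:gauss}(ii) conditionally on $\bg$. Since $\langle\bv,\by\rangle-\psi_W(\bv)\le\dist(\by,W)$ for unit $\bv$, we obtain
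\begin{align*}
\EE Z&\ge\frac t4\,\EE\|\bxi\|-\EE\dist\Big(t\bg-\frac t4\bg',W\Big)\\
&\ge\frac t8\sqrt{\frac mM}-t'f_W(t')\ \ge\ \frac t8\sqrt{\frac mM}-t'\theta\ \ge\ \frac t{16}\sqrt{\frac mM}.
\end{align*}
The second expression for $Z$ shows that it is $t'$-Lipschitz in $(\bg,\bG)$. By Lemma~\ref{lem:gauss}(i), $Z\ge(t/32)\sqrt{m/M}$ with probability at least $1-e^{-c_1m}$.

Suppose that on this event $W'$ misses the compact convex set $\{t\bg+\bG\bx:\|\bx\|\le t/4\}$. Strict separation gives a unit vector $\bv$ with
\begin{align*}
t\langle\bv,\bg\rangle-\frac t4\|\bG^{\rm T}\bv\|>\psi_{W'}(\bv)\ge\psi_W(\bv)-d_H(W',W).
\end{align*}
Then $Z<d_H(W',W)$, which contradicts (\ref{close}).
\end{proof}

\subsection{Oracle-order Bounds}

In the next two proofs, the kernel of $\bPi$ is realized as the range of an $M\times m$ Gaussian matrix $\bG$ independent of $\bA$. Thus $\bPi\bG={\bf 0}$. Note also that (\ref{theta}) gives $2\varepsilon\le\frac1{32}\sqrt{m/M}$.

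\begin{theorem}[Adversarial perturbations]\label{thm:adv}
Assume (A1)--(A3), let the model be symmetric, and take $\lambda=199$. With probability at least $1-2e^{-cm}$ over $(\bA,\bPi)$, for all $\bw\in U(\bs)$ and all $l$,
\begin{align}\label{advbound}
\|\bs-\bs^{[l]}\|\le T_l(\bs)+1600\,R_j(\bs).
\end{align}
Furthermore, let $0<\eta<1$, and suppose also that $m\ge C_0K\log(eN/(K\eta))$. Then with probability at least $1-2e^{-cm}$, the bound (\ref{advbound}) with $800\eta$ added holds simultaneously for all $\bs\in\Sigma_K$ with $\|\bs\|\le1$, all $j$, all $\bw\in U(\bs)$, and all $l$.
\end{theorem}

\begin{proof}
Let $\rho=\rho(U(\bs))$. By Theorem~\ref{thm:upper}(a), it suffices to prove $R_j(\bs)\ge\rho/2$, and we may assume $\rho>0$. Use Lemma~\ref{lem:oracle} with $W'=W=U(\bs)$, $t=\rho/2$, and $\bg=\ba_j$. It gives $t\ba_j+\bG\bx\in U(\bs)$ for some $\bx$. Applying $\bPi$ yields $R_j(\bs)\ge t$.

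For the second part, take an $\eta$-net $\mathcal N\subset\Sigma_K$ of the $K$-sparse unit ball, with $|\mathcal N|\le\binom NK(3/\eta)^K$. For each $\bs_0\in\mathcal N$, put $\rho_0=\rho(U(\bs_0))$ and apply Lemma~\ref{lem:dev} to $U(\bs_0)$. If $\rho_0>0$, also apply Lemma~\ref{lem:oracle} to $U(\bs_0)$, with $t=\rho_0/2$ and $\bg=\ba_j$, for each $j$. Since $\log(N|\mathcal N|)\le CK\log(eN/(K\eta))$, all these events hold together with probability at least $1-2e^{-cm}$.

Given $\bs$, choose $\bs_0\in\mathcal N$ within distance $\eta$. We have $\mathcal H(\bs)\subset\Sigma_{5K}$ and $d_H(U(\bs),U(\bs_0))\le\varepsilon\eta$. So (\ref{sand1}) and (\ref{sand2}) hold with the profile of $U(\bs_0)$, up to an error of $200\varepsilon\eta$ each. Because $400\varepsilon\le\theta/400$, this gives ${\rm RSP}(\max\{200\rho_0,\eta\},\theta/400)$. Theorem~\ref{thm:det} then bounds the error by $T_l(\bs)+800\max\{\rho_0,\eta\}$.

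If $\rho_0\le\eta$, we are done. Otherwise $d_H(U(\bs),U(\bs_0))\le2\varepsilon t$, so $W'=U(\bs)$ satisfies (\ref{close}). As before, $R_j(\bs)\ge\rho_0/2$.
\end{proof}

\begin{theorem}[Individual perturbations]\label{thm:fixed}
Assume (A1)--(A3), fix $\bw\in U(\bs)$ independently of $(\bA,\bPi)$, and take $\lambda=1$. With probability at least $1-2e^{-cm}$, for all $l$,
\begin{align*}
\|\bs-\bs^{[l]}\|\le T_l(\bs)+8\,r_j(\bs,\bw).
\end{align*}
\end{theorem}

\begin{proof}
Let $W=U(\bs)-\bw$ and $t=\rho(W)/2$. By Theorem~\ref{thm:upper}(b), it suffices to prove $r_j(\bs,\bw)\ge t$ when $t>0$. Put $\bz=\bs-t\one_j$ and $W'=U(\bz)-\bw$. Then $d_H(W',W)\le\varepsilon t$, so Lemma~\ref{lem:oracle} gives $\bx$ with
\begin{align*}
\bw+t\ba_j+\bG\bx\in U(\bz).
\end{align*}
Since $\ty-\bA\bz=\bw+t\ba_j$, applying $\bPi$ shows that $\bPi(\ty-\bA\bz)\in\bPi U(\bz)$.
\end{proof}

When the noise is random, an oracle can use its law as well as its range. A comparison within a constant with the risk of estimating $K$ known coordinates is then impossible, since a logarithmic loss occurs already for white Gaussian noise \cite{CandesDavenport}. We show that $m$ coordinates give a valid benchmark.

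Let $\ty=\bA\bs+\be$, where $\be$ is independent of $\bA$ and has density $e^{-\mathcal L}$. Assume that $\mathcal L:\R^M\to\R\cup\{+\infty\}$ is convex and lower semicontinuous. The entries of $\be$ may be dependent. Put
\begin{align*}
\ell_0=\EE\mathcal L(\be),\qquad V=\{\by:\mathcal L(\by)\le\ell_0+m\},\qquad p=\PP\big(|\mathcal L(\be)-\ell_0|>m\big).
\end{align*}
The set $V$ is nonempty, compact, and convex. If $\be$ is uniform on a convex body, then $V$ is that body and $p=0$. In general ${\rm Var}\,\mathcal L(\be)\le M$ \cite{FMW}, so $p\le M/m^2$.

\begin{theorem}[Log-concave noise]\label{thm:rand}
Assume (A1), and (A3) with $\varepsilon=0$. Let $\bB\in\R^{M\times m}$ have independent $\mathcal N(0,1/M)$ entries and be independent of $\be$. Suppose that, for some $\tau>0$, a measurable estimator $\hat\bu$ satisfies
\begin{align*}
\PP\big(\|\hat\bu(\bB,\bB\bu+\be)-\bu\|>\tau\big)\le\alpha\qquad\text{for all }\bu\in\R^m.
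\end{align*}
Run the pursuit with $U(\bz)\equiv V$ and $\lambda=1$. For each fixed $\bs$, with probability at least $1-\alpha-p-4e^{-cm}$,
\begin{align*}
\|\bs-\bs^{[l]}\|\le T_l(\bs)+C\tau\qquad\text{for all }l.
\end{align*}
\end{theorem}

\begin{proof}
Put $\zeta=c_1/16$, $t=5\tau/\zeta$, and $n=\lceil e^{c_1m/2}\rceil$. Let $\mathcal B$ be the event
\begin{align*}
|\mathcal L(\be)-\ell_0|\le m\quad\text{and}\quad\rho(V-\be)\ge2t.
\end{align*}
Apply Theorem~\ref{thm:upper}(b) conditionally on $\be$. The error is at most $T_l(\bs)+8t$ for all $l$, except with probability $p+\PP(\mathcal B)+e^{-cm}$. It remains to show that $\PP(\mathcal B)\le\alpha+3e^{-cm}$.

For data $(\bB,\by)$, let $\mathcal P=\{\bx\in\R^m:\by-\bB\bx\in V\}$. Call the data \emph{rich} if $\mathcal P$ contains $n$ points at mutual distances at least $t/2$.

\emph{Step 1: on $\mathcal B$ the data are usually rich.} A spherical cap of Euclidean radius $1$ has normalized measure at most $e^{-m/8}$. Hence there are unit vectors $\bq_1,\dots,\bq_n\in\R^m$ at mutual distances at least $1$. Condition on a value of $\be$ in $\mathcal B$. For each $i$, apply Lemma~\ref{lem:oracle} with $W=V-\be$, $\bg=\bB\bq_i$, and $\bG$ the restriction of $\bB$ to $\bq_i^\perp$. Except with probability $ne^{-c_1m}\le2e^{-c_1m/2}$, this gives vectors $\bh_i$ with
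\begin{align*}
\|\bh_i-t\bq_i\|\le t/4,\qquad\be+\bB\bh_i\in V.
\end{align*}
For every $\bu$, the points $\bu-\bh_i$ then show that $(\bB,\bB\bu+\be)$ is rich.

\emph{Step 2: rich data do not determine $\bu$.} Fix rich data, with separated points $\bx_1,\dots,\bx_n\in\mathcal P$. Let $\nu$ be the measure on $\R^m$ with density $e^{-\mathcal L(\by-\bB\bx)}$, and set
\begin{align*}
\mathcal G=\big\{\bx:\ \|\bx-\hat\bu(\bB,\by)\|\le\tau,\ \ |\mathcal L(\by-\bB\bx)-\ell_0|\le m\big\}\subset\mathcal P.
\end{align*}
The sets $\mathcal G_i=(1-\zeta)\mathcal G+\zeta\bx_i$ lie in $\mathcal P$. They are disjoint because $\zeta t/2>2\tau$. By convexity, moving $\bx\in\mathcal G$ to $(1-\zeta)\bx+\zeta\bx_i$ increases $\mathcal L(\by-\bB\bx)$ by at most $2\zeta m$. Thus
\begin{align*}
\nu(\mathcal G_i)\ge(1-\zeta)^me^{-2\zeta m}\nu(\mathcal G)\ge e^{-4\zeta m}\nu(\mathcal G).
\end{align*}
Summing over $i$ gives
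\begin{align}\label{posterior}
\nu(\mathcal G)\le\kappa\,\nu(\mathcal P),\qquad\kappa=e^{-c_1m/4}.
\end{align}

\emph{Step 3: averaging.} Draw $\bu$ independently and uniformly from the centered ball $Q_L\subset\R^m$ of radius $L$, and let $\by=\bB\bu+\be$. Condition on $\bB$, which is injective almost surely. Since $V$ is compact, the diameter of $\mathcal P$ is bounded by a number $\Delta$ that does not depend on $\by$. If $\mathcal G$ meets $Q_L$, then $\mathcal P\subset Q_{L+\Delta}$. Integrating (\ref{posterior}) over $\by$ gives
\begin{align*}
\PP(\text{rich data and }\bu\in\mathcal G\mid\bB)
\le\frac{\kappa}{|Q_L|}\int_{\R^M}\int_{Q_{L+\Delta}}e^{-\mathcal L(\by-\bB\bx)}\,d\bx\,d\by
=\kappa\,\frac{|Q_{L+\Delta}|}{|Q_L|}.
\end{align*}
The left side is at most $1$. By the reverse Fatou lemma, the unconditional probability has limit superior at most $\kappa$ as $L\to\infty$.

On $\mathcal B$, either the data are not rich, or $\|\hat\bu-\bu\|>\tau$, or the data are rich and $\bu\in\mathcal G$. Therefore $\PP(\mathcal B)\le2e^{-c_1m/2}+\alpha+\kappa$.
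\end{proof}

\subsection{Lower Bound Analysis}

We now show that the oracle in Theorem~\ref{thm:adv} must give up as many measurements as in (\ref{price}), up to constant factors. Here a decoder is any measurable function of $(\bA,\ty)$, which may depend on the model. The oracle is told only the support and observes $\bPi\ty$, where $\bPi$ has rank $M-m$.

\begin{theorem}\label{thm:nec}
Assume (A1).
\begin{itemize}
\item[(a)] Let $0<\varepsilon\le1$ and $m+1\le\varepsilon^2M/40$. There is a symmetric model of sensitivity $\varepsilon$ in which the oracle almost surely recovers the signals $\one_1$ and $\one_2$ exactly, under all perturbations. For every decoder, one of these signals has worst-case error at least $1/\sqrt2$ with probability at least $0.44$.
\item[(b)] Let $D\ge1$, $4K\le m\le M/2$, and
\begin{align}\label{count}
10\,(1+160D)^{2m}\le\big(N/(4K)\big)^{K/2}.
\end{align}
There is a symmetric model of sensitivity $0$ in which, for each fixed $K$-sparse signal, the worst-case error of the oracle is at most $1/(2D)$ with probability at least $1-e^{-m/32}$. For every decoder, some fixed $K$-sparse unit vector has worst-case error greater than $1/2$ with probability at least $0.87$.
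\end{itemize}
\end{theorem}

For a fixed factor $D$ and large $N/K$, condition (\ref{count}) allows $m$ of order $K\log(N/K)$.

\begin{proof}
(a) Take an orthogonal decomposition $\R^M=H_0\oplus H_1\oplus H_2$ with $\dim H_1=\dim H_2=m+1$. For $i=1,2$, let the $i$-th column of $\bE$ be any vector in $H_i$ of norm at most $\varepsilon$, and let the other columns vanish. Then the spectral norm of $\bE$ is at most $\varepsilon$. Let $\be\in H_0$ with $\|\be\|\le10$.

If the support is $\{1\}$, the perturbation lies in $H_0\oplus H_1$. The oracle chooses a unit vector $\bq$ in $H_2\cap\operatorname{range}\bPi$, and $\langle\bq,\bPi\ty\rangle/\langle\bq,\ba_1\rangle$ is the exact coefficient. The support $\{2\}$ is handled in the same way.

Put ${\bf d}=\ba_2-\ba_1$. By Markov's inequality, with probability at least $0.88$,
\begin{align*}
\|P_{H_1}{\bf d}\|\le\varepsilon,\qquad\|P_{H_2}{\bf d}\|\le\varepsilon,\qquad\|P_{H_0}{\bf d}\|\le10.
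\end{align*}
On this event $\ba_1+P_{H_1}{\bf d}+P_{H_0}{\bf d}=\ba_2-P_{H_2}{\bf d}$ is an admissible observation of both signals. The decoder must then miss one of them by at least $1/\sqrt2$.

(b) Take an orthogonal decomposition $\R^M=H_0\oplus H_1$ with $\dim H_1=2m$. Put $b=\sqrt{m/M}/(8D)$, and use the constant model
\begin{align*}
U=\{\be:\|P_{H_0}\be\|\le10,\ \|P_{H_1}\be\|\le b\}.
\end{align*}
The oracle projects its data onto an $m$-dimensional subspace of $H_1\cap\operatorname{range}\bPi$ and applies least squares on the support. The resulting $m\times K$ Gaussian matrix has smallest singular value at least
\begin{align*}
\big(\sqrt m-\sqrt K-\sqrt m/4\big)/\sqrt M\ge\tfrac14\sqrt{m/M}
\end{align*}
with probability at least $1-e^{-m/32}$ \cite[Theorem 9.26]{FR}. Its error is then at most $1/(2D)$.

By \cite[Lemma 10.12]{FR}, there are at least $(N/(4K))^{K/2}$ index sets of size $K$ whose pairwise intersections have fewer than $K/2$ elements. Their normalized indicator vectors are at mutual distances greater than $1$. Draw $\bs$ uniformly from these vectors. By Markov's inequality, with probability at least $0.97$,
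\begin{align*}
\|P_{H_0}\bA\bs\|\le10,\qquad\|P_{H_1}\bA\bs\|\le10\sqrt{m/M}.
\end{align*}
On this event the adversary cancels the component in $H_0$. It also rounds the component in $H_1$ to a fixed $b$-net of the ball of radius $10\sqrt{m/M}$, which has at most $(1+160D)^{2m}$ points.

For each $\bA$, the output at a net point is within $1/2$ of at most one of the signals. By (\ref{count}), the probability that the worst-case error is at most $1/2$ does not exceed $0.1+0.03$. Some fixed signal does no better than this average.
\end{proof}

{\bf Remark 4} The independence of the model from $\bA$ cannot be dropped. Let $U$ be the segment with endpoints $\pm(\ba_1-\ba_2)$. No decoder can distinguish $\one_1$ from $\one_2$, yet the oracle is almost surely exact on each as long as $M-m\ge2$.

\section{Examples}

The following examples are analytical, and $\bs$ is $K$-sparse in all three.

\emph{Euclidean bounds.} Let $U(\bz)$ be the centered ball of radius $\varepsilon\|\bz\|+b$. Then
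\begin{align*}
R_j(\bs)=(\varepsilon\|\bs\|+b)/\|\bPi\ba_j\|.
\end{align*}
For $m\le M/2$, the denominator is bounded below with high probability. Theorem~\ref{thm:adv} then gives a bound linear in both perturbations, of the same form as in \cite{ChenGu}.

\emph{Parametric matrix errors.} Let $\be={\bf 0}$. Let $\bE$ range over the matrices with $\|\bE\|_2^{(2K)}\le\varepsilon$ in a fixed linear space of dimension $d$. Then $U(\bs)$ spans at most $d$ dimensions, so $R_j(\bs)=0$ almost surely when $d<M-m$. If $\varepsilon^2\le1/(2C_0)$ and
\begin{align}\label{param}
M\ge2d+CK\log(eN/K),
\end{align}
the iterates converge linearly to $\bs$ with high probability, for all admissible $\bE$. There is no error floor, and the linear space may be arbitrary.

The same conclusion holds for $\bE=\bB\operatorname{diag}(\boldsymbol\beta)$, with $\|\boldsymbol\beta\|_\infty\le1$ and any fixed $\bB$ such that $\|\bB\|_2^{(2K)}\le\varepsilon$. This family has $N$ parameters, but $U(\bs)$ spans at most $K$ dimensions. Hence (\ref{param}) applies with $d=K$.

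\emph{Uniform noise.} Let $\be$ be uniform on $V=[-b,b]^M$, and suppose $m\le M/10$. Put $t=20bm/\sqrt M$. The number $n$ of indices with $e_i\ge b-t/\sqrt M$ is binomial with mean $10m$. So $n\ge5m$ with probability at least $1-e^{-m}$.

Let $X$ count those $n$ indices for which also $g_i\ge2/\sqrt M$. Then $\dist(\be+t\bg,V)\ge t\sqrt{X/M}$. Since $\sqrt X\ge X/\sqrt n$ and $\EE_{\bg}X\ge0.0227n$,
\begin{align*}
f_{V-\be}(t)\ge0.0227\sqrt{5m/M}>\theta.
\end{align*}
Theorem~\ref{thm:upper}(b) bounds the limiting error by $80bm/\sqrt M$. Least squares on the true support has error of order $b\sqrt K$. The pursuit is therefore more accurate than that estimator when $M\gg K\log^2(eN/K)$. This is the sparse counterpart of the known advantage of consistent reconstruction \cite{Powell}.

\section{Related Works}

The closest work is that of Chen and Gu \cite{ChenGu}. For a sparse signal in an orthonormal basis, they bound the relative error of greedy pursuits by a constant times the sum of the relative sizes of the two perturbations. Their result covers every matrix with a suitable RIP, and their algorithms need no knowledge of the perturbations. Our probabilistic results need a Gaussian matrix and a known model. In return, the comparison holds at each signal, for convex models of any shape, and against estimators other than least squares. Giryes and Elad \cite{Giryes} compare greedy pursuits with the oracle under white Gaussian noise, up to a logarithmic factor. Theorem~\ref{thm:rand} is an analogue for log-concave laws, subject to the term $p$.

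Several particular models have their own theory. Constraints in $\ell_p$ are studied in \cite{Jacques,Dirksen}, structured corruption in \cite{Foygel}, and matrix uncertainty in \cite{Rosenbaum,Zhu}. Yang, Zhang, and Xie \cite{Yang} treat $\bE=\bB\operatorname{diag}(\boldsymbol\beta)$ under a joint isometry condition on $[\bA,\bB]$, and allow $\bB$ to depend on $\bA$. Our second example needs only an upper bound on $\bB$, but requires independence.

Thrampoulidis, Abbasi, and Hassibi \cite{TAH} compute the asymptotic error of regularized convex estimators with Gaussian matrices and independent noise. Malik and Hassibi \cite{Malik} give a precise asymptotic analysis of a robust LASSO for operator-norm uncertainty. These works evaluate given estimators exactly, whereas we bound the error by that of an oracle, up to constants and at finite dimensions. Chen and Maleki \cite{ChenMaleki} derive instance optimality of hard thresholding from an approximate invertibility condition on a gradient map. Definition~\ref{def:rsp} plays a similar role, but is stated through the values of a convex cost. We are not aware of an earlier oracle comparison that is uniform over convex perturbation models.

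The tools have established origins. Lemma~\ref{lem:dev} follows the concentration-and-net method of the Dvoretzky--Milman theorem; see also \cite{Schechtman}. Lemma~\ref{lem:oracle} combines Gordon's inequality with convex duality, as in the work of Stojnic \cite{Stojnic} and Thrampoulidis, Oymak, and Hassibi \cite{TOH}. Step~2 in the proof of Theorem~\ref{thm:rand} is a form of the standard volume argument for packing numbers. Appendix~B keeps the identification, estimation, and pruning steps of Needell and Tropp \cite{CoSaMP}.

\section{Conclusion}

For a Gaussian matrix and a known convex perturbation model that is independent of it and has small sensitivity, one greedy pursuit is as accurate, up to constants, as a support oracle with $O(K\log(eN/K)+\varepsilon^2M)$ fewer measurements. The comparison covers adversarial perturbations in symmetric models, and individual perturbations that do not depend on the matrix. Theorem~\ref{thm:nec} shows that both terms are needed. We have not treated non-Gaussian matrices or models of unknown size, and we do not know whether the term $p$ can be removed from Theorem~\ref{thm:rand}.

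\appendix

\section{Discussion of the Algorithm}

Table~\ref{code} gives the pursuit. Ties are broken arbitrarily. Steps 4 and 6 are convex problems, and the analysis assumes that they are solved exactly. The minimum in Step 6 is attained because $V$ is compact. If $U(\bz)\equiv\{{\bf 0}\}$, the algorithm is CoSaMP.

\begin{table}[h]
\renewcommand{\arraystretch}{1.25}
\caption{The Pseudo Code of the Pursuit}\label{code}
\begin{center}
\begin{tabular}{l}
\toprule
{\bf Initialization}\\
\quad 1. $l=0$, $\bs^{[0]}={\bf 0}$;\\
\midrule
{\bf Repeat}\\
\quad 2. $l=l+1$;\\
\quad 3. $V=\lambda U(\bs^{[l-1]})$, $\br=\ty-\bA\bs^{[l-1]}$;\\
\quad 4. $\bv=\br-P_V\br$;\\
\quad 5. $\Omega=$ indices of the $2K$ largest magnitudes in $\bA^{\rm T}\bv$, $\ S=\Omega\cup\supp\bs^{[l-1]}$;\\
\quad 6. $\bb\in\arg\min\{\dist(\ty-\bA\bz,V):\supp\bz\subset S\}$;\\
\quad 7. $\bs^{[l]}=\bb_K$;\\
{\bf Until} the prescribed number of iterations is reached\\
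\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Proof of Theorem~\ref{thm:det}}

\begin{proof}
Fix an iteration, and write $\bh=\bs-\bs^{[l-1]}$, $d=\|\bh\|$, and $\sigma=\|\bs-\bs_K\|$. With $V$ as in Step 3, define the convex function
\begin{align*}
F(\bx)=\dist(\bA\bx+\bw,V).
\end{align*}
Then $F(\bs-\bz)=\dist(\ty-\bA\bz,V)$. By the sensitivity assumption, $F(\bx)$ differs from $\dist(\bA\bx,\lambda U(\bs)-\bw)$ by at most $\lambda\varepsilon d$. Since $2\lambda\varepsilon d\le\gamma d/10$, the RSP implies that for $\bx,\bx'\in\mathcal H(\bs)$,
\begin{align}\label{order}
\|\bx\|>\max\{\rho,d/10\}\ \text{ and }\ \|\bx'\|\le0.99\|\bx\|\quad\Longrightarrow\quad F(\bx')<F(\bx).
\end{align}

\emph{Identification.} We claim that
\begin{align}\label{ident}
\|\bs_{S^c}\|\le\max\{\rho,\ 0.2d+2\sigma\}.
\end{align}
Since $S$ contains the support of $\bs^{[l-1]}$, we have $\bs_{S^c}=\bh_{S^c}$. This proves the claim when $d\le\rho$.

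Suppose $d>\rho$. By (\ref{order}), $F(\bh)>F({\bf 0})\ge0$. Thus $\bv\ne{\bf 0}$, and $\bu=\bA^{\rm T}\bv/\|\bv\|$ is the gradient of $F$ at $\bh$. Let
\begin{align*}
I=\supp\bs_K\cup\supp\bs^{[l-1]},
\end{align*}
and let $L$ be the span of $\bs$ and the vectors $\one_i$ with $i\in I\cup\Omega$. Then $|I|\le2K$, $\|\bh_{I^c}\|\le\sigma$, and $\bh\in L\subset\mathcal H(\bs)$.

For $\bx'\in L$ with $\|\bx'\|\le0.99d$, convexity and (\ref{order}) give
\begin{align*}
\langle\bu,\bx'-\bh\rangle\le F(\bx')-F(\bh)<0.
\end{align*}
Taking $\bx'={\bf 0}$ shows that $P_L\bu\ne{\bf 0}$. Maximizing over $\bx'$ shows that $\langle P_L\bu,\bh\rangle>0.99\,d\,\|P_L\bu\|$. The orthogonal projection $\bp$ of $\bh$ onto the line through $P_L\bu$ therefore satisfies
\begin{align*}
\sqrt2\,\|\bp-\bh\|\le\sqrt{2(1-0.99^2)}\;d\le0.2d.
\end{align*}
On $I\cup\Omega$, the vector $\bp$ is a positive multiple of $\bu$. The choice of $\Omega$ then gives $\|\bp_{I\setminus\Omega}\|\le\|\bp_{\Omega\setminus I}\|$. Consequently,
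\begin{align*}
\|\bh_{I\setminus\Omega}\|\le\|\bh_{\Omega\setminus I}\|+\|(\bp-\bh)_{\Omega\setminus I}\|+\|(\bp-\bh)_{I\setminus\Omega}\|\le\sigma+0.2d.
\end{align*}
Since $\|\bh_{S^c}\|\le\|\bh_{I\setminus\Omega}\|+\|\bh_{I^c}\|$, the claim (\ref{ident}) follows.

\emph{Estimation.} Step 6 gives $F(\bs-\bb)\le F(\bs_{S^c})$. Both arguments belong to $\mathcal H(\bs)$, because $|S|\le3K$. By (\ref{order}), either $\|\bs-\bb\|\le\max\{\rho,d/10\}$ or $0.99\|\bs-\bb\|<\|\bs_{S^c}\|$. In both cases,
\begin{align*}
\|\bs-\bb\|\le(\rho+0.2d+2\sigma)/0.99.
\end{align*}

\emph{Pruning.} We have $\|\bb-\bb_K\|\le\|\bb-\bs_K\|\le\|\bb-\bs\|+\sigma$. Therefore
\begin{align*}
\|\bs-\bs^{[l]}\|\le2\|\bs-\bb\|+\sigma\le0.41\,\|\bs-\bs^{[l-1]}\|+2.03\rho+5.05\sigma.
\end{align*}
Iterate this inequality from $\bs^{[0]}={\bf 0}$. Since $2.03/0.59<4$ and $5.05/0.59<9$, the theorem follows.
\end{proof}

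\end{document}
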